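# A nearly exponential lower bound for the painted index algorithm with random priorities

Claude

*Autonomous unpublished manuscript*

The relaxation method of Tseng and Bertsekas for monotropic programs obtains its directions from the painted index algorithm, whose choices are settled by a fixed priority order. We show that drawing this order at random, once, before the first pivot, leaves the worst case almost exponential. For every $\gamma\in(0,1)$ and all large $m$, there is a tableau in $m$ variables on which all but a fraction $2^{-m^{\gamma/2}}$ of the orders lead to at least $2^{m^{1-\gamma}}$ pivots. No order needs more than $2^m$. The same lower bound holds, on degenerate linear programs, for Bland's simplex rule and for the least-index criss-cross method. In particular, the randomly ordered criss-cross method is not polynomial in expectation.

*Key words:* Painted index algorithm, Tucker tableau, Bland's rule, criss-cross method, randomized pivoting.

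## 1. Introduction

Let $m$ variables be divided into a basic set $B$ and a nonbasic set $N$, and let $T$ be a matrix and $b$ a vector of matching dimensions. Our problem is

$$\text{(P)}\qquad\text{Find } x\ge 0 \text{ such that } x_B=b+Tx_N. \tag{1}$$

The equations (1) form a Tucker tableau. The *value* of a basic variable $x_i$ is $b_i$, and the value of a nonbasic variable is zero. A nonbasic variable $x_j$ is *eligible* for row $i$ if $T_{ij}>0$. The variables have distinct priorities, and one variable *precedes* another if its priority is higher. We study the following iteration.

**Step 1.** If no value is negative, stop with a solution. Otherwise select the variable $x_i$ of highest priority among those with negative value.

**Step 2.** If no variable is eligible for row $i$, stop, since (P) has no solution. Otherwise exchange $x_i$ with the eligible variable of highest priority.

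This is the painted index algorithm of Rockafellar [15, Chapter 10] with Bland's priority rule [3], in the case where all indexes are black and the lever is the column $b$. It terminates, so it repeats no basis and makes fewer than $2^m$ pivots.

Tseng and Bertsekas [18] call the painted index algorithm in every iteration of their relaxation method. They prove finite termination, and they leave the priorities free apart from a ranking of some classes of indexes. One would like to use this freedom to make the algorithm efficient. The natural proposal is a random order.

For a prescribed order, exponential examples are known for Bland's rule [1] and for the closely related least-index criss-cross method [17], see [8, 16]. Such examples can be fragile. Murty's example [14] for the least-index rule in linear complementarity becomes easy after a random permutation [9], and another hard family is solved quickly by the same rule [6]. Fukuda has conjectured that the randomly ordered criss-cross method takes a polynomial expected number of pivots (see [8, 10] for background). We know of no earlier superpolynomial lower bound for that method, or for the painted index algorithm, under a random order.

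The closest result is due to Friedmann, Hansen and Zwick [7]. They prove a lower bound of $2^{m^{1/2-o(1)}}$ for the simplex method with Bland's rule and a random order. Their examples use the ratio test, which Step 2 lacks. Their bound is comparable to the upper bound $2^{m^{1/2+o(1)}}$ for the random facet method [12, 13], which makes fresh random choices as it proceeds. Randomizing the data, as in [4], is a different question.

We prove that the worst-case expected number of pivots under a uniformly random order is

$$2^{\,m^{1-o(1)}}.$$

Precise statements are Proposition 6 and Corollary 1. Our tableau has no built-in ranking of the variables that do the counting. It makes the algorithm sort these variables by priority and store the result in its basis. The stored permutation then connects them to Murty's example in the order that is worst for the algorithm.

Several ingredients come from earlier work. Besides Murty's example, we use the duplication of variables to bias a random order, as in [7]. Sorting networks were written as linear systems by Goemans [11], and Fearnley and Savani [5] made a pivoting rule evaluate circuits under the control of a clock. The new devices are a comparator that measures priorities and a guard that keeps the stored result from being disturbed.

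Section 2 introduces weighted priorities and an auxiliary model in which the right-hand side changes in stages and variables can be locked. Section 3 gives an example in this model that is exponential for every order. Sections 4 and 5 eliminate the locks and the stages. Section 6 proves the lower bound, and Section 7 applies it to the relaxation, criss-cross and simplex methods. Logarithms are to base 2.

## 2. Weighted priorities and programs

Suppose that each variable $y$ has a positive integer weight $w(y)$. Give it a *key*, exponentially distributed with rate $w(y)$ and independent of the other keys. Let smaller keys have higher priority. We call the result a *weighted order*. Unit weights give a uniformly random order.

**Proposition 1.** *For every tableau with weights $w$ there is a tableau with $\sum_y w(y)$ variables whose number of pivots under a uniformly random order has the same distribution as that of the first tableau under the weighted order. One is feasible if and only if the other is.*

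**Proof.** Replace each nonbasic $y$ by $w(y)$ identical columns and each basic $y$ by $w(y)$ identical rows. This preserves feasibility and infeasibility. Give the copies independent keys of rate 1. Let $y^*$ be the copy of $y$ with the smallest key. These smallest keys are independent and have rates $w(y)$.

We check by induction that no other copy $y'$ takes part in a pivot. While $y^*$ has its initial status, $y'$ has the same row or column as $y^*$ and is preceded by it. If $y^*$ was initially nonbasic and is now basic, the column of $y'$ has $-1$ in the row of $y^*$ and zeros elsewhere, so $y'$ is not eligible. If $y^*$ was initially basic and is now nonbasic, the row of $y'$ reads $y'=y^*$, so its value is zero. Hence the algorithm acts on the variables $y^*$ exactly as it acts on the first tableau. □

We describe a tableau by listing *primary* variables, which are initially nonbasic, and *slack* variables, which are initially basic. Each slack variable $y$ has an equation

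$$y=\ell_y+\beta_y, \tag{2}$$

where $\ell_y$ is a linear form in variables listed before $y$. The number $\beta_y$ is its *offset*. For any basis, the coefficients of the tableau are independent of the offsets, and the values are linear in them.

A *program* consists of equations (2), an initial offset vector $\beta^0$, and *stages* $(\beta^k,F^k)$, $k=1,\dots,H$. Here $F^k$ is a set of variables, said to be *locked* in stage $k$. In that stage the offsets are set to $\beta^k$. The algorithm then continues from its current basis until it stops, disregarding locked variables in Step 2.

For a given priority order, the run of a program is *regular* if:

* **(R1)** The initial basic values under $\beta^0$ are positive, and no basic variable has value zero at any time in any stage.
* **(R2)** Every row selected in Step 1 has an unlocked eligible variable.
* **(R3)** No variable has a negative value while it is locked.

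In a regular run, each stage ends with all basic values positive. No locked variable enters or leaves the basis.

## 3. Sorting the variables by priority

**Proposition 2.** *Let $n\ge2$ be a power of two. There is a program with $O(n\log^2 n)$ variables, $O(\log^2 n)$ stages and integer data of polynomial length such that, for every priority order, the run is regular, all values are integers not less than $-4$, and the last stage makes $2^{n/2}-1$ pivots.*

**Proof.** Begin with $n$ primary variables, called the *main* variables. Feed them into Batcher's sorting network [2], which has $O(\log^2 n)$ layers of disjoint comparators. Each wire of the network will be a linear form.

*The comparators.* For a comparator with inputs $U,V$, introduce primary variables $s_1,s_2$ and slack variables

$$r=U+V+\beta_r,\qquad \bar s_\kappa=\kappa(V-U)-s_\kappa+\beta_\kappa,\quad \kappa=1,2. \tag{3}$$

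Its outputs are

$$U'=V+s_1-s_2,\qquad V'=U-s_1+s_2. \tag{4}$$

The comparator is in *position I* if $s_1,s_2$ are nonbasic and its other three variables are basic. Setting the nonbasic variables to zero gives $U'=V$ and $V'=U$. It is in *position II* if $\bar s_1,\bar s_2$ are nonbasic and its other three variables are basic. Provided $\beta_1=\beta_2$, setting the nonbasic variables to zero now gives $s_1-s_2=U-V$, so that $U'=U$ and $V'=V$. All comparators start in position I.

The layers are treated in succession, with six stages for each. Before its layer is treated, a comparator has all offsets equal to 200. Afterwards they all equal 20. Its variables are locked in every stage other than the six of its own layer. Those six stages are:

| Stage | $\beta_r$ | $\beta_1$ | $\beta_2$ | Locked |
|---|---|---|---|---|
| 1 | $-2$ | 20 | 20 | none |
| 2 | $-2$ | 0 | 20 | none |
| 3 | $-2$ | 4 | 20 | $r,\bar s_1$ |
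| 4 | $-2$ | 20 | 0 | none |
| 5 | $-2$ | 20 | 8 | $r,\bar s_2$ |
| 6 | 2 | 20 | 20 | none |

Assume inductively that, when a layer is reached, all main variables are nonbasic and every comparator is in position I or II. Locked nonbasic variables have value zero and cannot be selected, so we omit them from all equations. The inputs of a comparator in the current layer are then two main variables, $U=x$ and $V=x'$. Different comparators of the layer involve disjoint variables and can be followed separately. We verify below that nothing outside these comparators and their inputs becomes negative.

In stage 1 the row $r=-2+x+x'$ is selected. Whichever of $x,x'$ has higher priority enters the basis, with value 2.

Suppose that $x'$ enters. Then $\bar s_\kappa$ has value $2\kappa+\beta_\kappa>0$ in stages 2 to 5, and no pivot occurs.

Suppose instead that $x$ enters. Then

$$x=2+r-x',\qquad \bar s_\kappa=\beta_\kappa-2\kappa+2\kappa x'-\kappa r-s_\kappa.$$

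For $\kappa=1$ and then $\kappa=2$, the following happens. In stage $2\kappa$ we have $\beta_\kappa=0$, so $\bar s_\kappa$ has value $-2\kappa$. Only $x'$ is eligible. After the pivot,

$$x'=1-\frac{\beta_\kappa}{2\kappa}+\frac r2+\frac{s_\kappa+\bar s_\kappa}{2\kappa}, \tag{5}$$

and both $x$ and $x'$ have value 1. In stage $2\kappa+1$ we have $\beta_\kappa=4\kappa$, so $x'$ has value $-1$ and $x$ has value 3. The only unlocked eligible variable in (5) is $s_\kappa$. It enters with value $2\kappa$, and $x'$ is nonbasic again. During these two stages the basic member of the other pair $s_\lambda,\bar s_\lambda$ has value $20+\lambda(x'-x)>0$.

In either case, the basic one of $x,x'$ has value $-2$ in stage 6, while the basic members of both pairs are positive. Only $r$ is eligible, and it enters with value 2.

Thus both main variables end nonbasic. The comparator ends in position II if $x$ precedes $x'$, and in position I otherwise. In both cases $U'$ carries the variable of higher priority. This completes the induction. After the last layer, the output wires carry the main variables in order of priority.

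*The counter.* Put $\nu=n/2$. Denote the output wires by $P_1,Q_1,\dots,P_\nu,Q_\nu$, and the variables they finally carry by $p_1,q_1,\dots,p_\nu,q_\nu$, highest priority first. Introduce slack variables

$$h_i=P_i-Q_i-2\sum_{k>i}Q_k+\beta_h,\qquad i=1,\dots,\nu,$$

with $\beta_h=40n$ until the sorting is complete.

Two more stages follow. In the first, $\beta_h=-1$. Each $h_i$ is exchanged with $p_i$, the only unlocked eligible variable in its row. In the second, $\beta_h=1$ and the $h_i$ are locked. What remains is Murty's example, which can be written as

$$p_i-q_i=p_{i+1}+q_{i+1}\quad(i<\nu),\qquad p_\nu-q_\nu=-1. \tag{6}$$

Suppose that exactly one variable of each pair is basic, and let $v_i$ be its value. Put $v_{\nu+1}=-1$. By (6), $v_i=v_{i+1}$ if $p_i$ is basic, and $v_i=-v_{i+1}$ otherwise. Initially every $v_i$ equals $-1$.

Step 1 selects the pair with the least $i$ for which $v_i=-1$. In its row, the other member of the pair has coefficient 1. All other variables in the row belong to later pairs and have lower priority. Hence the two members of pair $i$ are exchanged, which changes the signs of $v_1,\dots,v_i$. This is binary counting, with $-1$ representing the digit 0. It ends after $2^\nu-1$ pivots.

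*Regularity.* Main variables always have values in $[-2,3]$. The basic variables of a comparator already treated therefore have values at least 10. In the current layer $s_1,s_2\in[0,30]$, so its outputs have absolute value at most 33. The same bound holds on all later wires, because later comparators are in position I. The offsets 200 and $40n$ therefore keep the corresponding slack variables positive. Together with the calculations above, this proves (R1)–(R3) and the assertion about the values. □

## 4. Elimination of the locks

In a regular run, a lock is unnecessary if the locked variable has lower priority than the unlocked ones. We could try to arrange this with weights, but separating all pairs at once would need a weight ratio of order at least $n$. Moreover, the same variable must be locked at some times and unlocked at others. We instead let the algorithm temporarily replace each locked nonbasic variable by variables that it has tested and found to have low priority.

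Call the variables of Proposition 2 *original*. Fix an integer $d\ge2$ and put

$$R=d(d+1),\qquad \Gamma=2^{R+1}.$$

### The guard of a variable

To each original variable $e$ we attach a *guard*, constructed in phases $0,1,\dots,d$ of $d$ rounds each. The rounds are numbered consecutively from 1 to $R$.

At the start of a phase, a list $S$ is set equal to the *roots* of that phase. The only root of phase 0 is $e$. In each round, for every $y$ currently in $S$, create a primary variable $z$ and a slack variable

$$t=y+z+\beta_t. \tag{7}$$

We call $z$ a *rival* and $t$ a *test*. At the end of the round, append the new rivals to $S$. The tests created in one phase are the roots of the next.

A phase creates $2^d-1$ tests per root. Hence a guard, including $e$, has at most $\Gamma$ variables.

We make the following assumption on the priorities.

**Assumption A.** In every guard,

(i) fewer than $d$ rivals precede some original variable, and

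(ii) fewer than $d$ tests precede some rival of that guard.

Let $\Delta\ge1$ be an integer that bounds the sum of the absolute coefficients in every row of every tableau of the enlarged system. By Cramer's rule, $\log\Delta$ can be taken polynomial in the size of that system. Put $\eta=1/(4\Delta^2)$. Round $\rho$ of a guard is called *idle*, *armed* or *loose* when its tests have offset $10$, $-\eta^\rho$ or $\eta^\rho$, respectively.

Replace each stage $(\beta^k,F^k)$ of the original program by the following $2R+1$ stages, none of which has locks. Rounds not mentioned are idle, and all rounds are idle initially.

* *Arming stages* $\rho=1,\dots,R$. The original offsets are $\beta^{k-1}$. In the guards of $F^k$, rounds $1,\dots,\rho$ are armed.
* *Working stage.* The original offsets are $\beta^k$. In the guards of $F^k$, all rounds are armed.
* *Release stages* $\rho=R,\dots,1$. The original offsets are $\beta^k$. In the guards of $F^k$, rounds $1,\dots,\rho-1$ are armed and round $\rho$ is loose.

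No variable will ever have value below $-5$. Tests of idle rounds will therefore be basic and positive, their rivals will be nonbasic, and we may ignore both.

**Proposition 3.** *Suppose that arming starts with all tests basic, all rivals nonbasic, and all original basic values at least 1. Then:*

*(a) The pivots of arming stage $\rho$ are exactly the following. For each equation (7) of the newly armed round in which $y$ is nonbasic, $t$ is exchanged with whichever of $y,z$ has higher priority. Apart from these tests, all basic variables remain positive.*

*(b) Under Assumption A, each initially nonbasic $e\in F^k$ ends with value at most $1/(3\Delta)$. It is then an affine function of nonbasic variables of its guard, each of which has lower priority than every original variable.*

**Proof.** (a) We show also that, after stage $\rho$, all basic values are at least $\eta^\rho$. This holds for $\rho=0$.

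Consider stage $\rho$. A newly armed test with $y$ nonbasic has the row

$$t=-\eta^\rho+y+z.$$

These rows involve disjoint pairs $y,z$. A pivot on such a row brings in the variable of higher priority, with value $\eta^\rho$.

Consider next a variable that is basic at the start of the stage and is either original or from an earlier armed round. Its row at that time involves no offset of round $\rho$ or later, because the tests of those rounds are basic. The pivots just described thus change its value by at most $\Delta\eta^\rho$. It stays at least

$$\eta^{\rho-1}-\Delta\eta^\rho\ge3\eta^\rho. \tag{8}$$

A newly armed test with $y$ basic therefore stays at least $2\eta^\rho$. No other row becomes negative, and (a) follows.

(b) Over all arming stages, the value of an original variable changes by at most

$$\Delta\sum_{\rho\ge1}\eta^\rho\le \frac1{3\Delta}. \tag{9}$$

To prove the second assertion, we maintain a set $I$ of nonbasic variables of which $e$ is an affine function. Initially $I=\{e\}$. If some $y\in I$ enters the basis in round $\rho$, then $y=t-z+\eta^\rho$, and we replace $y$ in $I$ by $t$ and $z$.

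Follow a root that belongs to $I$ through its phase. In each round, the current variable is compared with a new rival. The one of lower priority remains nonbasic, belongs to $I$, and becomes the current variable for the next round. After $d$ rounds the survivor has priority no higher than that of any of $d$ distinct rivals. By Assumption A(i), it has lower priority than every original variable. It is never tested again.

The only other variables that join $I$ in a phase are tests, which are roots of the next phase if there is one. It therefore suffices to show that no test of phase $d$ joins $I$.

A test can join $I$ during a phase only if some root of that phase belongs to $I$ and enters the basis. Such a root precedes a rival. If a test of phase $d$ joined $I$, we could work backwards and find such a root in each of the phases $d,d-1,\dots,1$. These roots are $d$ distinct tests, contrary to Assumption A(ii). □

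**Proposition 4.** *Under Assumption A, the run of the program without locks is regular. Each working stage makes the same pivots as the corresponding stage of the original program.*

**Proof.** Suppose that the stages replacing stage $k$ begin at the basis reached by the original program, extended by making all tests basic. Proposition 3 describes the arming stages.

*The working stage.* Take a basis visited by the original program in stage $k$. Its rows in the enlarged system are obtained by substituting, for each nonbasic $e\in F^k$, the expression in Proposition 3(b).

The substitution changes each value by at most $1/3$. The original values are nonzero integers, so their signs are preserved. The coefficients of the unlocked original variables are unchanged. Every other variable in these rows has lower priority than all original variables. By (R2), the enlarged system therefore makes the same pivot as the original program, provided the remaining basic variables are positive.

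Consider the guard of some $e\in F^k$. If $e$ was nonbasic before arming, all basic variables of the guard, including $e$, are determined by its own nonbasic variables. They keep their positive values.

If $e$ was basic, its value stays at least $2/3$, by (R3) and (9). Define the *line* of $e$ to be the smallest set that contains $e$ and contains the test in (7) whenever it contains $y$. Rivals have nonnegative values, so every variable in the line has value at least

$$\frac23-\sum_{\rho\ge1}\eta^\rho\ge\frac13.$$

These variables remain basic during arming and during the working stage. The equations of the other tests involve no variable in the line. Hence the values outside the line are unaffected by the working stage, and the basic ones remain positive.

*The release stages.* By Proposition 3(a), the arming pivots depend only on the priorities and on which variables of $F^k$ are nonbasic. The original stage does not change this set. The present tableau is therefore the one that arming would produce from the final basis of the original stage, with offsets $\beta^k$.

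In release stage $\rho$, consider an equation (7) on which arming stage $\rho$ pivoted. Let $u$ be the basic one of $y,z$, and $u'$ the other. The row of $u$ is

$$u=-\eta^\rho+t-u'.$$

Only $t$ is eligible, so the algorithm reverses the arming pivot. Estimate (8) applies as before and shows that all other basic variables stay positive.

After the last release stage, all tests are basic and all rivals are nonbasic. The original variables have the basis reached by the original program. This completes the induction. Every basic value encountered was nonzero, and every selected row had an eligible variable, so the run is regular. □

## 5. Elimination of the stages

Consider a program without locks, with stage offsets $\beta^1,\dots,\beta^H$. Introduce primary variables $\zeta_1,\dots,\zeta_H$ and slack variables

$$\sigma_1=\zeta_1-1,\qquad \sigma_k=\zeta_k-M\zeta_{k-1},\quad k=2,\dots,H.$$

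We call these $2H$ variables the *clock*. Replace each equation (2) by

$$y=\ell_y+\sum_{k=1}^H\beta^k_y\,\zeta_k.$$

The result is a single problem of the form (P).

For a basis of the program and a basic variable $y$, let $y^k$ be its value under $\beta^k$. Choose an integer $M\ge2$ such that

$$M-1>|y^l|/|y^k| \tag{10}$$

for all bases and all $y,l,k$ with $y^k\ne0$. By Cramer's rule, $M$ can have length polynomial in that of the program.

**Assumption B.** Every variable of the program precedes every clock variable.

**Proposition 5.** *Suppose that Assumption B holds and the run of the program is regular. Then the algorithm, applied to the single problem above, makes all the pivots of that run and stops with a solution.*

**Proof.** Initially only $\sigma_1$ is negative, and it is exchanged with $\zeta_1$. Suppose that $\zeta_1,\dots,\zeta_k$ have replaced $\sigma_1,\dots,\sigma_k$ in the basis. Then

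$$\zeta_l=M^{l-1}+\sum_{i\le l}M^{l-i}\sigma_i,\qquad l\le k.$$

If $k<H$, the only negative clock variable is $\sigma_{k+1}$, and only $\zeta_{k+1}$ is eligible for its row. If $k=H$, no clock variable is negative.

Consider a basis visited by the program in stage $k$, and a basic variable $y$. Its value, and the coefficient of $\sigma_i$ in its row for $i\le k$, are respectively

$$\sum_{l=1}^kM^{l-1}y^l\qquad\text{and}\qquad\sum_{l=i}^kM^{l-i}y^l.$$

By (R1) and (10), both have the sign of $y^k$. The coefficients of program variables are unchanged.

As long as stage $k$ is unfinished, Assumption B makes Step 1 select the same row as the program does. No $\sigma_i$ is eligible for that row. Some program variable is eligible by (R2), and it precedes every $\zeta_l$. Thus Step 2 also agrees with the program.

When stage $k<H$ ends, $\sigma_{k+1}$ is exchanged with $\zeta_{k+1}$, and the argument repeats. When stage $H$ ends, no value is negative. □

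## 6. The number of pivots under random priorities

We now prove the main result.

**Proposition 6.** *There is a constant $c$ with the following property. For every sufficiently large $m$ there is a feasible problem (P), with $m$ variables and rational data of length polynomial in $m$, on which a uniformly random priority order leads to at least*

$$2^{\,m/\psi(m)}\ \text{ pivots},\qquad \psi(m)=2^{c(\log m)^{2/3}}=m^{o(1)},$$

*with probability tending to 1 as $m\to\infty$.*

**Proof.** Let $n$ be a large power of two, and take the program of Proposition 2. It has $K=O(n\log^2n)$ variables. Attach guards with

$$d=\lceil(\log n)^{1/3}\rceil.$$

The resulting program has at most $K\Gamma$ variables and $H=O(d^2\log^2n)$ stages. Attach the clock of Section 5. Put

$$L=\Gamma\lceil n^{2/d}\rceil=2^{\Theta((\log n)^{2/3})}.$$

Give weight $L^7$ to original variables, $L^5$ to rivals, $L^3$ to tests, and 1 to clock variables. For the weighted order, consider three events.

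1. Every original variable has key less than $L^{-6}$, every rival has key less than $L^{-4}$, and every test has key less than $L^{-2}$.
2. In every guard, fewer than $d$ rivals have key less than $L^{-6}$, and fewer than $d$ tests have key less than $L^{-4}$.
3. Every clock variable has key greater than $L^{-2}$.

Together they imply Assumptions A and B.

A given variable violates the first event with probability $\exp(-L)$. A given rival or test falls below its threshold in the second event with probability at most $1/L$, independently of the others. A given clock variable violates the third event with probability at most $L^{-2}$. Hence the probability that some event fails is at most

$$K\Gamma\exp(-L)+2K(\Gamma/L)^d+2H/L^2. \tag{11}$$

We have $(\Gamma/L)^d\le n^{-2}$, and $L$ grows faster than every power of $\log n$. Thus (11) tends to zero.

When the three events occur, Propositions 2, 4 and 5 show that the algorithm makes at least $2^{n/2}-1$ pivots and finds a solution. In particular, the problem is feasible.

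Proposition 1 converts the weighted order into a uniform one. The number of variables becomes at most

$$K\Gamma L^7+2H\le n\,2^{c_0(\log n)^{2/3}}$$

for a constant $c_0$. Given $m$, take for $n$ the largest power of two not exceeding $m\,2^{-c_0(\log m)^{2/3}}$. Add zero columns to reach exactly $m$ variables. The asserted bound follows with $c=c_0+1$.

Finally, $\eta^R$ and $M$ have polynomial length. So does the tableau obtained by solving the triangular equations (2). □

Orders that escape the lower bound can be made very rare.

**Corollary 1.** *For every $\gamma\in(0,1)$ and all sufficiently large $m$, there is a feasible problem (P), with $m$ variables and data of polynomial length, on which all but a fraction $2^{-m^{\gamma/2}}$ of the $m!$ priority orders lead to at least $2^{m^{1-\gamma}}$ pivots.*

**Proof.** Let $k=\lceil m^{\gamma/2}\rceil$. Take $k$ disjoint copies of the problem of Proposition 6 with $\lfloor m/k\rfloor$ variables each, and add zero columns as needed.

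All copies are feasible, so the algorithm solves each of them. Within each copy it makes the pivots that it would make on that copy alone. A uniform order induces independent uniform orders on the copies. For large $m$, each copy requires at least $2^{m^{1-\gamma}}$ pivots with probability at least $1/2$. The probability that none does is at most $2^{-k}$. □

## 7. The criss-cross, simplex and relaxation methods

**Corollary 2.** *The lower bounds of Proposition 6 and Corollary 1 hold, for suitable data of polynomial length and a suitable initial tableau, for each of the following:*

*(a) the least-index criss-cross method on a linear program with $m$ variables and zero objective;*

*(b) the simplex method with Bland's rule, used for both the entering variable and ties in the ratio test, on a linear program with $m$ variables and zero right-hand side;*

*(c) a single iteration of the relaxation method of [18], for any $\varepsilon\in(0,1)$, on a monotropic program with $m+1$ variables and linear costs on bounded intervals.*

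*In (c), the random order is that of the $m$ black indexes other than the lever, and the standing assumptions and priority restrictions of [18] are satisfied.*

**Proof.** (a) With zero objective, no dual variable is infeasible. The criss-cross method then coincides with Steps 1 and 2.

(b) Consider

$$\text{Maximize } -b^{\mathsf T}u\quad\text{subject to}\quad v=-T^{\mathsf T}u,\quad u\ge0,\quad v\ge0, \tag{12}$$

with $v$ basic. Bland's rule selects the first $u_i$ with $b_i<0$. All ratios are zero, so the leaving variable is the first $v_j$ with $T_{ij}>0$. Pivoting commutes with negative transposition. The pivots are therefore those made on (P).

(c) Take variables $u,v,x_0$ and constraints

$$v+T^{\mathsf T}u=0,\qquad -b^{\mathsf T}u-x_0=0.$$

Each component of $u,v$ has cost zero on $[0,C]$, and $x_0$ has cost $-x_0$ on $[0,1]$. The costs are $+\infty$ elsewhere. The zero vector is feasible, and the standing assumptions of [18] hold.

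Start with zero prices, $u=0$, $v=0$ and $x_0=1$. This pair satisfies $\varepsilon$-complementary slackness. The last constraint has deficit $-1$ and is the lever. In the painting of [18, Section 4], the indexes of $u,v$ are black. The indexes of $x_0$ and of the other constraints are red. The restrictions in [18, Proposition 6] thus leave the order of $u,v$ unconstrained.

Use the initial tableau in which the lever and $v$ are basic. Red columns are never selected, so the painted index algorithm makes the pivots of (12).

The procedure in [18] also tests each tableau for an early dual descent. By [18, equation (23)], this test succeeds only if

$$-1+C\sum_j\max\{\alpha_j,0\}<0,$$

where the $\alpha_j$ are the black entries of the lever row. Choose $C$ larger than the reciprocal of every positive entry in every tableau. Polynomial length suffices by Cramer's rule. The test then fails until all the pivots of (12) have been made. □

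## 8. Conclusion and extensions

The worst-case expected number of pivots of the painted index algorithm under a random priority order lies between $2^{m^{1-o(1)}}$ and $2^m$. Corollary 2(a) disproves the conjectured polynomial bound for the randomly ordered criss-cross method. The result also excludes, for these algorithms, any bound of the kind known for the random facet method. By Corollary 1, polynomially many independent restarts from the initial tableau do not help.

Our simplex example is fully degenerate. It does not improve the bound of [7] for nondegenerate programs. The argument also requires the order to remain fixed, and says nothing about rules that draw new priorities during a run.

Two questions remain. The first is whether the lower bound can be raised to $2^{\Omega(m)}$. Storing a permutation of $n$ variables in a basis needs on the order of $n\log n$ variables, so sorting alone cannot achieve this. The second is whether a single tableau can be hard for every priority order. Proposition 2 gives such an example for a short sequence of warm-started runs with locks, but our conversion to one run uses the randomness of the order.

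## References

[1] D. Avis and V. Chvátal, "Notes on Bland's pivoting rule," *Mathematical Programming Study* 8 (1978) 24–34.

[2] K.E. Batcher, "Sorting networks and their applications," *AFIPS Conference Proceedings* 32 (1968) 307–314.

[3] R.G. Bland, "New finite pivoting rules for the simplex method," *Mathematics of Operations Research* 2 (1977) 103–107.

[4] K. Cornelissen and B. Manthey, "Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm," arXiv:1504.08251 (2015).

[5] J. Fearnley and R. Savani, "The complexity of the simplex method," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015).

[6] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi, "Pivoting in linear complementarity: two polynomial-time cases," *Discrete and Computational Geometry* 42 (2009) 187–205.

[7] O. Friedmann, T.D. Hansen and U. Zwick, "Random-Facet and Random-Bland require subexponential time even for shortest paths," arXiv:1410.7530 (2014).

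[8] K. Fukuda and B. Kaluzny, "The criss-cross method can take $\Omega(n^d)$ pivots," *Proceedings of the 20th Symposium on Computational Geometry* (2004).

[9] K. Fukuda and M. Namiki, "On extremal behaviors of Murty's least index method," *Mathematical Programming* 64 (1994) 365–370.

[10] K. Fukuda and T. Terlaky, "Criss-cross methods: a fresh view on pivot algorithms," *Mathematical Programming* 79 (1997) 369–395.

[11] M.X. Goemans, "Smallest compact formulation for the permutahedron," *Mathematical Programming* 153 (2015) 5–11.

[12] G. Kalai, "A subexponential randomized simplex algorithm," *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992).

[13] J. Matoušek, M. Sharir and E. Welzl, "A subexponential bound for linear programming," *Algorithmica* 16 (1996) 498–516.

[14] K.G. Murty, "Computational complexity of complementary pivot methods," *Mathematical Programming Study* 7 (1978) 61–73.

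[15] R.T. Rockafellar, *Network Flows and Monotropic Optimization* (Wiley, New York, 1984).

[16] C. Roos, "An exponential example for Terlaky's pivoting rule for the criss-cross simplex method," *Mathematical Programming* 46 (1990) 79–84.

[17] T. Terlaky, "A convergent criss-cross method," *Optimization* 16 (1985) 683–690.

[18] P. Tseng and D.P. Bertsekas, "Relaxation methods for monotropic programs," *Mathematical Programming* 46 (1990) 127–151.
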